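# Continuity corrections to optimal stopping boundaries for Lévy processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When Brownian motion can be stopped only on a time grid of mesh $\delta$, the optimal stopping boundary moves by about $0.5826\sqrt\delta$. We find the corresponding correction for Lévy processes, whose sampled random walks may be heavy-tailed. The process need only satisfy $\liminf_{s\downarrow0}P(X_s\le -Ms)>0$ for every $M$, together with a moment condition matching the growth of the reward. The stopping problem has a finite horizon and a smooth running reward with negative spatial derivative. Away from the horizon, the displacement of the boundary is asymptotic to a Spitzer series that depends on neither the reward nor the time. For pure jump processes it is of order $\delta^{1/\alpha}$ if the small jumps are stable-like with index $1<\alpha<2$, and of order $\delta\log(1/\delta)$ if they are Cauchy-like. We assume no scaling limit, no smoothness of the boundary and no special initialization of the backward induction. The result is applied to Bermudan puts and to singular control.

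*Keywords:* Optimal stopping; continuity correction; Lévy process; Wiener–Hopf factorization; Bermudan option

*2020 Mathematics Subject Classification:* Primary 60G40; Secondary 60G51, 91G20

## 1. Introduction

Chernoff [5] discovered that the optimal stopping boundary $b$ for Brownian motion and the boundary $b_\delta$ for its restriction to a grid of mesh $\delta$ are related by

$$b_\delta(t)=b(t)-\rho\sqrt\delta+o(\sqrt\delta),\qquad \rho=-\zeta(\tfrac12)/\sqrt{2\pi},\tag{1.1}$$

when the continuation region lies below the boundary. The formula is useful because $\rho$ does not depend on the payoff. Chernoff and Petkau [6] and Hogan [13] found the constant for other random walks in a model problem. Lai, Yao and AitSahlia [17] proved the expansion for general payoffs. They assumed that $b$ is continuously differentiable, that the steps have exponential moments and zero third moment, and that the backward induction is started before the horizon from an accurate approximation to the continuous solution.

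Related work has the same Brownian setting. Dupuis and Wang [10] treated perpetual problems for diffusions, and Howison [14] treated the Bermudan put by formal matched asymptotics. Elton [11] and Vecer [22] obtained finer estimates for the $S_n/n$ problem.

This paper determines what replaces (1.1) in the presence of jumps. Let $X$ be a Lévy process such that

$$\liminf_{s\downarrow0}P(X_s\le -Ms)>0\quad\text{for every }M>0.\tag{1.2}$$

Let $X^\circ$ be the mean-zero process formed by its Brownian part and its compensated jumps of size at most 1, and put

$$\rho_\delta=\int_0^\infty e^{-s}\,\frac{E(X^\circ_s)^+}{s}\,ds-\sum_{k=1}^\infty e^{-k\delta}\,\frac{E(X^\circ_{k\delta})^+}{k}.\tag{1.3}$$

For the finite-horizon problems with monotone rewards described in Section 2, we prove that

$$b_\delta(t)=b(t)-\rho_\delta+o(\rho_\delta)\tag{1.4}$$

away from the horizon. Condition (1.2) holds for every process with a Brownian part, for stable processes of index greater than 1, and for the Cauchy and normal inverse Gaussian processes. It also holds for many processes with no small-time scaling limit. In the stable-like cases, $\rho_\delta\sim-\zeta(1-1/\alpha)E(X_\delta^\circ)^+$ for $1\le\alpha\le2$.

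By Spitzer's identity, $\rho_\delta$ is the mean error made in reading the supremum of $X^\circ$ from the grid, up to an exponential time. Errors of this kind have been studied by Asmussen, Glynn and Pitman [1], Dia and Lamberton [9], Ivanovs [15], and Bisewski and Ivanovs [3], and the zeta constant is known from that literature. For perpetual time-homogeneous problems, the optimal thresholds are constants expressed through Wiener–Hopf factors [4], [7], [19]. We know of no earlier proof of a continuity correction for a moving free boundary of a process with jumps.

The method of [17] expands the value function quadratically at a boundary point and compares it with Chernoff's model problem. With jumps the equation is nonlocal, and the value function need not detach quadratically. In the Cauchy case there is a further difficulty. The correction is much larger than a typical step, and it comes from jumps of all sizes between $\delta$ and 1.

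We therefore use no local model. Instead we convolve the continuous solution with a signed measure built from the ratio of the discrete and continuous Wiener–Hopf factors. Although the measure is signed, its distribution function is nonnegative. Together with monotonicity, this turns the continuous solution into approximate upper and lower solutions of the discrete problem.

Section 2 proves the properties of the continuous problem that we need. Section 3 states and proves (1.4), with the construction of the signed measures deferred to Appendix A. Sections 4 and 5 give the applications.

## 2. The value function and its free boundary

Let $X_0=0$, let $\sigma^2$ be the Gaussian variance, and let $\Pi$ be the Lévy measure. Then $X-X^\circ$ is a compound Poisson process with drift, independent of $X^\circ$. For any integrable Lévy process $Z$,

$$E[Z_s/s\mid Z_{s'}]=Z_{s'}/s'\qquad(0<s<s'),\tag{2.1}$$

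so $EZ_s^+/s$ and $E|Z_s|/s$ are nonincreasing.

We assume (1.2) throughout. It forces $X$ to have unbounded variation, since otherwise $X_s/s$ converges as $s\downarrow0$. Hence $X_s$ has no atoms for $s>0$ [21, Theorem 27.4], and

$$a:=E|X^\circ_\delta|\quad\text{satisfies}\quad \delta=o(a),\qquad a=O(\sqrt\delta).\tag{2.2}$$

For the first relation, note that $a/\delta$ is monotone in $\delta$. When $\delta=1/n$, it is the mean variation of $X^\circ$ along the uniform partition of $[0,1]$.

Fix a continuous weight $\omega\ge1$ with

$$\omega(x+y)\le C\omega(x)\omega(y),\qquad E\,\omega(X_1)<\infty.\tag{2.3}$$

Typical choices are $1$, $1+|x|$ and $1+e^x$. Then $\omega$ grows at most exponentially and $\int_{|z|>1}\omega\,d\Pi<\infty$ [21, Section 25]. Treating $X^\circ$ and the large jumps separately gives $E\sup_{s\le T}\omega(X_s)<\infty$. We also use the fact [12] that

$$s^{-1}Ef(X_s)\to\int f\,d\Pi\quad(s\downarrow0)\tag{2.4}$$

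for continuous $f=O(\omega)$ vanishing near 0.

The data of the problem are a running reward $G$ on $\mathbb R\times[0,T]$ and a terminal bonus $g_*$, subject to the following conditions.

**(A)** $G\in C^{2,1}$, $G_x<0$, and $G,G_x,G_{xx},G_t$ are $O(\omega(x))$.

**(B)** $g_*$ is continuous, nonnegative and nonincreasing. It is $C^2$ outside a finite set, at whose points $g_*'$ may jump upwards, and $g_*,g_*',g_*''$ are $O(\omega)$.

Define

$$u(x,t)=\sup_{0\le\tau\le T-t}E\Big[\int_0^\tau G(x+X_s,t+s)\,ds+g_*(x+X_\tau)\mathbf 1_{\{\tau=T-t\}}\Big].\tag{2.5}$$

For grid times $t=T-k\delta$, define $u_\delta(x,t)$ in the same way, with $\tau$ restricted to multiples of $\delta$.

This formulation includes the usual one. Suppose that stopping pays $g$ before $T$ and $g+g_*$ at $T$, and that $g(x+X_s,t+s)-\int_0^sG$ is a martingale. Then the value function is $g+u$, and $g+u_\delta$ is the result of ordinary backward induction from the terminal payoff.

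**Lemma 2.1.** (a) *The functions $u$ and $u_\delta$ are nonnegative, and are continuous and nonincreasing in $x$. Uniformly in $t$,*

$$0\le u-u_\delta\le C\delta\omega,\qquad u+|u_x|\le C\omega,\qquad u_{xx}\ge-C\omega,$$

*the last inequality holding in the sense of distributions.*

(b) *For $T'<T$ and $t,t'\le T'$, we have $|u(x,t)-u(x,t')|\le C|t-t'|\omega(x)$.*

The proof is in Appendix A. For $t<T$ the stopping regions are therefore $\{x\ge b(t)\}$ and $\{x\ge b_\delta(t)\}$, where

$$b(t)=\inf\{x:u(x,t)=0\},\qquad b_\delta(t)=\inf\{x:u_\delta(x,t)=0\}.$$

### 2.1. Translations and Lipschitz continuity of the boundary

The next lemma shows that a small error in the reward is outweighed by a translation of the same order, however short the stopping time is.

**Lemma 2.2.** *Given $R,s_0>0$, there are $C_1,\varepsilon_0>0$ with the following property. Let $2s_0\le S\le T-t$, let $\tau\le S$ be a stopping time, and let $h=O(\omega)$ be nonincreasing. Let $e\ge0$ satisfy $Ee(\cdot+X_{s_0})\le\varepsilon\omega$, where $\varepsilon\le\varepsilon_0$. Put*

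$$\Psi(x)=E\Big[\int_0^\tau G(x+X_s,t+s)\,ds+h(x+X_S)\mathbf 1_{\{\tau=S\}}\Big],$$

$$D(x)=E\Big[\varepsilon\int_0^\tau\omega(x+X_s)\,ds+e(x+X_S)\mathbf 1_{\{\tau=S\}}\Big].$$

*Then, for $|x|\le R$,*

$$\Psi(x+C_1\varepsilon)+D(x)\le\Psi(x)\le\Psi(x-C_1\varepsilon)-D(x).$$

*Proof.* Let $\varsigma=s_0\wedge\inf\{s:|X_s|\ge1\}$ and $\varphi(x)=2x^2/(1+x^2)$. By Dynkin's formula,

$$P(\varsigma\le\tau)\le s_0^{-1}E(\tau\wedge\varsigma)+E\varphi(X_{\tau\wedge\varsigma})\le CE(\tau\wedge\varsigma).$$

Also $\omega(X_\varsigma)\le C+C\omega(\Delta X_\varsigma)\mathbf 1_{\{|\Delta X_\varsigma|>1\}}$. The compensation formula therefore gives $E[\omega(X_\varsigma);\varsigma\le\tau]\le CE(\tau\wedge\varsigma)$. By the strong Markov property at $\varsigma$,

$$E\int_0^\tau\omega(X_s)\,ds\le CE(\tau\wedge\varsigma)\quad\text{for every stopping time }\tau\le T.\tag{2.6}$$

Since $S-\varsigma\ge s_0$, the same argument gives $D(x)\le C\varepsilon E(\tau\wedge\varsigma)$.

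On the other hand, $-G_x$ is bounded below by a positive constant on compact sets, and $G$ and $h$ are nonincreasing in $x$. Thus a translation by $\eta\le1$ changes $\Psi$ by at least $c\eta E(\tau\wedge\varsigma)$ in the required direction. ∎

Apply the lemma over a fixed horizon $S<T-T'$, with $h=u(\cdot,t+S)$. Changing the starting time from $t$ to $t'$ changes both rewards by $O(|t-t'|\omega)$. Dynamic programming then gives a constant $M=M(R,T')$ such that

$$u(x+M|t-t'|,t)\le u(x,t')\tag{2.7}$$

for $|x|\le R$ and sufficiently close $t,t'\le T'$. Hence the set where $b$ is finite is open in $[0,T)$, and $b$ is locally Lipschitz on it. A comparison of time and space sensitivities was used for the same purpose by De Angelis and Stabile [8] in the case of diffusions.

### 2.2. A decomposition formula with a monotone density

Write $P_sf(x,t)=Ef(x+X_s,t+s)$. When $b(t)$ is finite, let

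$$\mu(x,t)=-G(x,t)-\int u(x+z,t)\,\Pi(dz)\quad\text{for }x>b(t),$$

and let $\mu(x,t)=0$ for $x\le b(t)$. This is the rate at which value is lost by not stopping. Formula (2.8) below is the counterpart of [17, Theorem 2.1]; for the variational inequality of the put with jumps, see [18].

**Theorem 2.1.** *Let $b$ be finite on a compact interval $J\subset[0,T)$. For $t\in J$, the function $\mu(\cdot,t)$ is nondecreasing and left-continuous, and $0\le\mu\le C\omega$. For $t,t+\delta\in J$,*

$$u-P_\delta u=\int_0^\delta P_s(G+\mu)\,ds.\tag{2.8}$$

*There is also a constant $M$ such that, for all $x$ and all sufficiently close $t,t'\in J$,*

$$\mu(x,t')\le\mu(x+M|t-t'|,t)+C|t-t'|\omega(x).\tag{2.9}$$

*Proof.* By the general theory of optimal stopping [20, Chapter I], the process $u(x+X_s,t+s)+\int_0^sG$ is a supermartingale. It is a martingale up to the first entrance time $\tau^*$ into $\{u=0\}$. Hence

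$$\mu_\varepsilon:=\frac1\varepsilon\Big(u-P_\varepsilon u-\int_0^\varepsilon P_sG\,ds\Big)$$

satisfies

$$0\le\mu_\varepsilon(x,t)\le\frac1\varepsilon E\int_{\tau^*\wedge\varepsilon}^\varepsilon|G(x+X_s,t+s)|\,ds\le C\omega(x).$$

If $x<b(t)$, then $\tau^*>0$ almost surely, so $\mu_\varepsilon(x,t)\to0$. If $x>b(t)$, then $u$ vanishes near $(x,t)$, and (2.4) and Lemma 2.1(b) give $\mu_\varepsilon(x,t)\to\mu(x,t)$.

This proves the bounds on $\mu$. Monotonicity and left-continuity now follow from its definition. Since $X_s$ has no atoms, we may let $\varepsilon\to0$ in

$$\int_0^\delta P_s\mu_\varepsilon\,ds=\frac1\varepsilon\int_0^\varepsilon P_s(u-P_\delta u)\,ds-\frac1\varepsilon\int_0^\delta\!\!\int_0^\varepsilon P_{s+s'}G\,ds'\,ds$$

and obtain (2.8).

For (2.9), put $\eta=M|t-t'|$, with $M$ from (2.7) for $R=\sup_J|b|+1$. We may assume $x>b(t')$, so that $x+\eta>b(t)$. Then

$$\mu(x,t')-\mu(x+\eta,t)=G(x+\eta,t)-G(x,t')+\int[u(x+z+\eta,t)-u(x+z,t')]\,\Pi(dz).$$

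For $|z|\le1$ the integrand is nonpositive, either by (2.7) or because its first term vanishes. The remaining terms are at most $C|t-t'|\omega(x)$, by (A) and Lemma 2.1. ∎

## 3. Theory of the continuity correction

**Theorem 3.1.** *Assume* (1.2), (2.3), (A) *and* (B). *Then $\rho_\delta/E|X_\delta^\circ|$ is bounded away from $0$ and $\infty$ as $\delta\to0$. If $b$ is finite on a compact interval $I\subset[0,T)$, then*

$$\max_{t\in I,\ T-t\in\delta\mathbb N}\Big|\frac{b(t)-b_\delta(t)}{\rho_\delta}-1\Big|\to0\qquad(\delta\to0).\tag{3.1}$$

**Corollary 3.1.** *Condition* (1.2) *holds in each of the following cases, and $\rho_\delta$ has the stated form.*

(i) *If $\sigma>0$, then, whatever the jumps,*
$$\rho_\delta\sim-\zeta(\tfrac12)\,\sigma\sqrt{\delta/(2\pi)}.$$

(ii) *Suppose that $\sigma=0$ and that near 0 the Lévy measure has a density $p$ with $|z|^{1+\alpha}p(z)\to c_\pm$ as $z\to0\pm$, where $1<\alpha<2$ and $c_++c_->0$. Let $\widehat X$ be the mean-zero stable process with Lévy density $c_\pm|z|^{-1-\alpha}$. Then*
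$$\rho_\delta\sim-\zeta(1-1/\alpha)\,E\widehat X_1^+\,\delta^{1/\alpha}.$$

(iii) *If $\sigma=0$ and the Lévy density is $cz^{-2}+O(|z|^{-1})$ near 0, with $c>0$, then*
$$\rho_\delta\sim\tfrac c2\,\delta\log(1/\delta).$$

**Remark 3.1.** Theorem 3.1 requires no regular variation. For example, let $X$ be symmetric with $\liminf_{z\downarrow0}z\,\Pi(z,\infty)>0$. Lévy's inequality gives

$$4P(X_s\le-Ms)\ge1-\exp\{-s\,\Pi(|z|\ge2Ms)\},$$

so (1.2) holds. It is preserved by adding an independent Lévy process of bounded variation.

**Remark 3.2.** Some condition like (1.2) is needed for the correction to be independent of the reward. Let $X$ be an integrable subordinator, and take $g_*=0$ and $G=-x-\gamma t$ with $\gamma\ge0$. The myopic rules are optimal, so $b(t)-b_\delta(t)=(\gamma+EX_1)\delta/2$.

The theorem does not cover processes of bounded variation, or those of unbounded variation that violate (1.2). It also concerns only the walk obtained by sampling $X$. For Brownian motion, [17] allows other walks and does not assume that $G$ is monotone.

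### 3.1. Ladder heights and a Wiener–Hopf lemma

Let $Z$ be an integrable Lévy process, and let $\mathbf e$ be an independent exponential time of rate $\kappa>0$. Write $\overline Z,\underline Z$ for the supremum and infimum of $Z$ on $[0,\mathbf e]$. Write $\overline S,\underline S$ for its maximum and minimum over the integers in that interval. Spitzer's identity gives

$$\beta_\kappa(Z):=E\overline Z-E\overline S=\int_0^\infty e^{-\kappa s}\frac{EZ_s^+}{s}\,ds-\sum_{k\ge1}e^{-\kappa k}\frac{EZ_k^+}{k}.\tag{3.2}$$

Let $W$ be the fractional part of $\mathbf e$, and let $\nu^\kappa$ be the law of $Z_W$.

**Lemma 3.1.** *There is a nonnegative measure $\pi_1$ on $[0,\infty)$, of mass $E\overline Z$, such that the measure*

$$\Gamma(dz)=P(\overline S\le z)\,dz+\pi_1(dz)$$

*satisfies $(\nu^\kappa*\Gamma)(dz)=F(z)\,dz$, where*

$$0\le F\le1,\qquad 1-F(z)\le\frac{P(\underline Z>z)}{P(\underline S=0)},\qquad\int_{-\infty}^0F=E\underline S-E\underline Z.$$

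*In particular, $F=1$ on $[0,\infty)$.*

*Proof.* Let $A_+,A_-,B_+,B_-$ be the laws of $\overline Z,\underline Z,\overline S,\underline S$. The integer and fractional parts of $\mathbf e$ are independent. The Wiener–Hopf factorizations of $Z$ and of its random walk therefore give

$$A_+*A_-=B_+*B_-*\nu^\kappa.\tag{3.3}$$

We have $Ee^{-\lambda\overline Z}=k(\kappa,0)/k(\kappa,\lambda)$, where $k$ is the Laplace exponent of the ascending ladder process [2, Chapter VI]. Thus

$$1/Ee^{-\lambda\overline Z}=1+\lambda\int e^{-\lambda z}\pi(dz)$$

for a nonnegative measure $\pi$ on $[0,\infty)$ of mass $E\overline Z$. Equivalently, $\epsilon_0+\pi'$ is the convolution inverse of $A_+$. Here $\epsilon_0$ is the unit mass at 0, and the derivative is distributional.

The variable $\underline S$ is a geometric sum of strict descending ladder heights. Hence

$$B_-^{-1}=(\epsilon_0-pH)/(1-p),$$

where $1-p=P(\underline S=0)$ and $H$ is a probability measure on $(-\infty,0)$ with finite mean.

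Put $\pi_1=B_+*\pi$. Then $\Gamma'=B_+*A_+^{-1}$, and (3.3) shows that $\nu^\kappa*\Gamma'=A_-*B_-^{-1}$. Let $F$ be the distribution function of this finite signed measure. It is nonnegative because it is the density of $\nu^\kappa*\Gamma$. Moreover,

$$1-F(z)=\frac{A_-(z,\infty)-p\,(A_-*H)(z,\infty)}{1-p}.$$

This lies between 0 and $A_-(z,\infty)/(1-p)$. Finally, $\int_{-\infty}^0F$ is minus the first moment of $A_-*B_-^{-1}$. ∎

### 3.2. A canonical pair of convolution inequalities

Fix $M>0$. Let $U$ be an independent uniform variable on $(0,1)$, and put

$$\xi=\max\{-1,\min(X_{\delta U},1)\}+M\delta U.$$

Call a family $Q=Q_\delta$ of signed measures *admissible* if each has total mass 1, all are supported in a fixed bounded subset of $[0,\infty)$, and

$$\int|Q|(dy)=O(1),\qquad\int y\,|Q|(dy)=O(a),\qquad\int y^2\,|Q|(dy)=O(\delta).\tag{3.4}$$

Write

$$q(z)=Q(-\infty,z],\qquad\beta(Q)=-\int y\,Q(dy)=\int_0^\infty(q-1)\,dz.$$

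If $m$ is nondecreasing, left-continuous and zero on a left half-line, then Fubini's theorem gives

$$\int Em(y+\xi)\,Q(dy)=\int\{1-Eq(z-\xi)\}\,dm(z).\tag{3.5}$$

The laws of $X_\delta^\circ/a$ are infinitely divisible and have first absolute moment 1. Hence every sequence $\delta\to0$ has a subsequence along which

$$X^\circ_{\delta s}/a\Rightarrow Z_s\quad(s>0),\qquad E(X^\circ_{\delta U})^+/a\to EZ_U^++\ell.\tag{3.6}$$

Here $Z$ is an integrable, possibly degenerate, Lévy process, and $0\le\ell\le\frac12$. The number $\ell$ is the part of the positive first moment that escapes to infinity.

**Lemma 3.2.** *Along any sequence satisfying* (3.6),

$$\rho_\delta/a\to\ell+\lim_{\kappa\downarrow0}\beta_\kappa(Z)\in(0,\infty).\tag{3.7}$$

*For each $\varepsilon>0$ there are admissible families $Q^+$ and $Q^-$ such that, for all small $\delta$ in the sequence, $|\beta(Q^\pm)-\rho_\delta|\le\varepsilon a$ and*

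$$q^+\ge-\varepsilon,\qquad Eq^+(z-\xi)\le1\quad(z\in\mathbb R),\tag{3.8}$$

$$q^-\ge0,\qquad q^->0\text{ on }[0,a),\qquad Eq^-(z-\xi)\ge1\quad(z\ge0).\tag{3.9}$$

This lemma does not involve the stopping problem. It is deduced from Lemma 3.1 in Appendix A.

### 3.3. Proof of Theorem 3.1

It suffices to argue along a sequence satisfying (3.6). The first assertion then follows from (3.7).

Let $I=[t_0,t_1]$. Choose $s_0>0$ so that $b$ is finite on $J=[t_0,t_1+4s_0]\subset[0,T)$, and take $M$ from Theorem 2.1. Fix $\varepsilon\in(0,1)$ and take $Q^\pm$ from Lemma 3.2. Constants denoted by $C$ may depend on $\varepsilon$.

*Step 1: freezing time.* By (2.4), $E[\omega(X_s);|X_s|>1]=O(s)$. Together with (2.9) and the monotonicity of $\mu$, this gives, for $t,t+\delta\in J$,

$$\begin{aligned}E\mu(x+X_{\delta U},t+\delta U)&\le E\mu(x+\xi,t)+C\delta\omega(x),\\ E\mu(x+2M\delta+X_{\delta U},t+\delta U)&\ge E\mu(x+\xi,t)-C\delta\omega(x).\end{aligned}\tag{3.10}$$

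For a signed measure $Q$, put

$$A_Q(x,t)=\int E\mu(x+y+X_{\delta U},t+\delta U)\,Q(dy).$$

Obtain $\widehat Q^-$ from $Q^-$ by translating its negative part to the right by $2M\delta$. Then $\widehat q^-\ge q^-$. Apply (3.10) to the two parts separately, and then apply (3.5) with $m=\mu(x+\cdot,t)$. If $x\le b(t)$, then $dm$ is supported in $[0,\infty)$. Hence (3.9) gives

$$A_{\widehat Q^-}(x,t)\le C\delta\omega(x)\qquad(x\le b(t)).\tag{3.11}$$

Next convolve both parts of $Q^+$ with the uniform law on $[0,\varepsilon a]$. This preserves (3.8) and gives each part a density that is $O(1/a)$. Translate the smoothed positive part to the right by $2M\delta$. The distribution function falls by at most $O(\delta/a)$, so it is at least $-2\varepsilon$ for small $\delta$. Finally add $2\varepsilon\epsilon_0$ and divide by $1+2\varepsilon$.

The resulting measure $\widehat Q^+$ has $\widehat q^+\ge0$. By (3.10), (3.5), (3.8) and $\mu\ge0$,

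$$A_{\widehat Q^+}(x,t)\ge-C\delta\omega(x)\qquad(x\in\mathbb R).\tag{3.12}$$

Both families $\widehat Q^\pm$ are admissible. For small $\delta$, the numbers $\beta^\pm=\beta(\widehat Q^\pm)$ satisfy

$$|\beta^\pm-\rho_\delta|\le C_0\varepsilon a,\tag{3.13}$$

where $C_0$ does not depend on $\varepsilon$.

*Step 2: the barriers.* Define

$$V^\pm(x,t)=\int u(x+\beta^\pm+y,t)\,\widehat Q^\pm(dy)=\int_0^\infty\widehat q^\pm(z)\,|u_x(x+\beta^\pm+z,t)|\,dz.$$

These functions are nonnegative and vanish for $x\ge b(t)-\beta^\pm$. Also $V^-(x,t)>0$ when $0<b(t)-\beta^--x<a$.

The translate of $\widehat Q^\pm$ by $\beta^\pm$ has mass 1, first moment 0 and absolute second moment $O(\delta)$. Convolution with it therefore changes $G$ by $O(\delta\omega)$. Convolving (2.8) gives

$$V^\pm-P_\delta V^\pm-\int_0^\delta P_sG\,ds=\delta A_{\widehat Q^\pm}(x+\beta^\pm,t)+O(\delta^2\omega(x)).\tag{3.14}$$

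By (3.12), the right side is at least $-C\delta^2\omega$ for $V^+$. By (3.11), it is at most $C\delta^2\omega$ for $V^-$ when $x\le b(t)-\beta^-$.

*Step 3: the error at an intermediate horizon.* Choose a grid time $t_\delta\in[t_1+2s_0,t_1+3s_0]$, and put $e^\pm=|V^\pm-u_\delta|(\cdot,t_\delta)$. We claim that

$$Ee^\pm(x+X_{s_0})\le o(a)\,\omega(x)\quad\text{uniformly in }x.\tag{3.15}$$

Let $\Lambda$ be the total variation measure of $u_{xx}(\cdot,t_\delta)$. By Lemma 2.1(a), $\Lambda[x-1,x+1]\le C\omega(x)$. The remainder in the first-order expansion of $u(x+y,t_\delta)$ is at most $|y|\,\Lambda[x-|y|,x+|y|]$. Split the convolution at $|y|=\eta\le1$, and use (3.4) and $u-u_\delta=O(\delta\omega)$. This gives

$$e^\pm(x)\le Ca\,\Lambda[x-\eta,x+\eta]+C\delta\eta^{-1}\omega(x).$$

Moreover,

$$E\Lambda[x+X_{s_0}-\eta,\,x+X_{s_0}+\eta]\le C\omega(x)\sum_{j\in\mathbb Z}\omega(j)\sup_{y\in[j,j+1]}P(|X_{s_0}-y|\le\eta).$$

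Each term tends to 0 with $\eta$, because $X_{s_0}$ has no atoms. The terms are dominated by the summable sequence $\omega(j)P(j-1\le X_{s_0}\le j+2)$. Letting $\delta\to0$ and then $\eta\to0$ proves (3.15).

*Step 4: comparison.* Let $t\in I$ be a grid time. Use Lemma 2.2 with $S=t_\delta-t$, $h=u_\delta(\cdot,t_\delta)$ and $e=e^++e^-$. By (3.15), its small parameter can be chosen as a number $\varepsilon_\delta=o(a)$, independent of $t$, with $\varepsilon_\delta/\delta\to\infty$.

Since $\delta\omega\le C\int_0^\delta P_s\omega\,ds$, the errors in (3.14), summed up to a grid stopping time, are absorbed by $D$. For every grid stopping time $\tau\le S$, summing (3.14) and using $V^+\ge0$ gives

$$V^+(x,t)\ge\Psi(x)-D(x)\ge\Psi(x+C_1\varepsilon_\delta).$$

Take the supremum over $\tau$ at $x=b(t)-\beta^+$. It follows that $u_\delta(x+C_1\varepsilon_\delta,t)=0$, so

$$b_\delta(t)\le b(t)-\beta^++o(a).$$

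For the reverse inequality, take $x$ with $0<b(t)-\beta^--x<a$. Let $\tau$ be the first multiple $s$ of $\delta$ at which $x+X_s\ge b(t+s)-\beta^-$, truncated at $S$. On $\{\tau<S\}$ the function $V^-$ vanishes at the stopping point. Hence

$$0<V^-(x,t)\le\Psi(x)+D(x)\le\Psi(x-C_1\varepsilon_\delta)\le u_\delta(x-C_1\varepsilon_\delta,t).$$

Thus $b_\delta(t)\ge b(t)-\beta^--o(a)$. Both bounds are uniform on $I$. Combining them with (3.13) and (3.7), and letting $\varepsilon\to0$, proves (3.1). ∎

### 3.4. Proof of Corollary 3.1

Write $Ee^{i\lambda X_s^\circ}=e^{-s\psi(\lambda)}$. Since $X^\circ$ has mean zero,

$$E(X_s^\circ)^+=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}e^{-s\psi(\lambda)}}{\lambda^2}\,d\lambda.\tag{3.16}$$

In case (i), set $\alpha=2$ and let $\widehat X$ be Brownian motion with variance $\sigma^2$. In both (i) and (ii), we have $s^{-1/\alpha}X_s\Rightarrow\widehat X_1$, which implies (1.2). Also $|\psi(\lambda)|\le C|\lambda|^\alpha$, so dominated convergence in (3.16) gives $E(X_s^\circ)^+\sim s^{1/\alpha}E\widehat X_1^+$. Thus $Z=\widehat X/E|\widehat X_1|$ and $\ell=0$. The result follows from (3.7), (3.2) and the classical limit

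$$\int_0^\infty e^{-\kappa s}s^{-\gamma}\,ds-\sum_{k\ge1}e^{-\kappa k}k^{-\gamma}\to-\zeta(\gamma)\qquad(0<\gamma<1).$$

In case (iii), $X_s/s$ converges in law to a shifted Cauchy variable, which again implies (1.2). We have $\operatorname{Re}\psi(\lambda)\sim c\pi|\lambda|$ at infinity and $|\psi(\lambda)|\le C\min(|\lambda|,\lambda^2)$. Hence (3.16) gives $E(X_s^\circ)^+\sim cs\log(1/s)$. It follows that $a\sim2c\delta\log(1/\delta)$, $Z=0$ and $\ell=\frac14$. Now apply (3.7). ∎

## 4. Application to Bermudan and American puts

Let the stock price be $S_0e^{Y_t}$, where $Y$ is a Lévy process with $Ee^{Y_t}=e^{(r-d)t}$, $r>0$ and $d\ge0$. Consider a put with strike $K$ and maturity $T$. Let $S^*(t)$ be its American critical price. Let $S^*_\delta(t)$ be the critical price when exercise is allowed only at the times $T-k\delta$.

**Theorem 4.1.** *Suppose that $-Y$ satisfies* (1.2), *and define $\rho_\delta$ by* (1.3) *with $Y^\circ$ in place of $X^\circ$. For every $T'<T$,*

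$$\log\frac{S^*_\delta(t)}{S^*(t)}=\rho_\delta+o(\rho_\delta)$$

*uniformly over exercise dates $t\le T'$.*

*Proof.* Let $\widetilde P$ have density process $e^{Y_t-(r-d)t}$, and put $X=-Y$. The density tends to 1 in $L^1$ as $t\downarrow0$, so $X$ satisfies (1.2) under $\widetilde P$. Since $\widetilde Ee^{X_t}=e^{(d-r)t}$, condition (2.3) holds with $\omega=1+e^x$.

Let $x=\log(K/S)$. The put value at $(S,t)$, multiplied by $e^{-dt}/S$, equals

$$\sup_\tau\widetilde E\,e^{-d(t+\tau)}(e^{x+X_\tau}-1)^+.$$

The positive part can be dropped before maturity, since waiting is better than accepting a negative payoff. The value is therefore $e^{-dt}(e^x-1)+u(x,t)$, where

$$G(x,t)=e^{-dt}(d-re^x),\qquad g_*(x)=e^{-dT}(1-e^x)^+.$$

The same reduction holds on the grid. These data satisfy (A) and (B), and $S^*=Ke^{-b}$, $S^*_\delta=Ke^{-b_\delta}$. The boundary $b$ is finite because $S^*$ lies between $K$ and the critical price of the perpetual put, which is positive when $r>0$ [19]. Thus Theorem 3.1 applies.

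It remains to compare the values of $\rho_\delta$ under the two measures. If $\Pi_Y$ is the Lévy measure of $Y$, the change of measure replaces it by $e^z\Pi_Y(dz)$. Since

$$\int_{|z|\le1}|z|\,|e^z-1|\,\Pi_Y(dz)<\infty,$$

the two versions of $Y^\circ$ can be coupled with mean absolute difference $O(s)$ at time $s$. By (2.2), they have asymptotically equal values of $a$ and the same limits in (3.6). By (3.7), their values of $\rho_\delta$ are asymptotically equal. Finally, (1.3) is unchanged when the sign of the process is reversed. ∎

No moment condition is needed beyond the existence of the forward price. By Corollary 3.1, the Black–Scholes correction $0.5826\,\sigma\sqrt\delta$ remains valid in every such model with $\sigma>0$. In the normal inverse Gaussian model with scale parameter $\delta_0$, we have $c=\delta_0/\pi$, so

$$\log\frac{S_\delta^*(t)}{S^*(t)}\sim\frac{\delta_0}{2\pi}\,\delta\log\frac1\delta.$$

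## 5. Reflecting boundaries in the monotone follower problem

Section 5 of [17] applies the Brownian correction to a follower problem. Here is the version with jumps. Suppose that $X$ satisfies (1.2) and $EX_1^2<\infty$. The problem is to minimize

$$E\int_0^T(x+X_s-A_s)^2\,ds$$

over adapted, nonnegative, nondecreasing, right-continuous processes $A$. In the discrete problem, $A$ may increase only at multiples of $\delta=T/n$.

We use the familiar connection with optimal stopping [16]. Let $G(x)=-2x$, $g_*=0$ and $\tau_y=T\wedge\inf\{s:A_s\ge y\}$. The cost equals

$$E\int_0^T(x+X_s)^2\,ds+\int_0^\infty E\int_{\tau_y}^TG(x-y+X_s)\,ds\,dy.$$

Fubini's theorem applies because the negative part of the integrand is integrable. The cost is therefore minimal if, for almost every $y$, the time $\tau_y$ is optimal in (2.5) from $(x-y,0)$. This is achieved by

$$A_s=\sup_{s'\le s}\,(x+X_{s'}-b(s'))^+.$$

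In the discrete problem, it is achieved by the corresponding maximum over grid times, with $b_\delta$ in place of $b$.

We have $b\ge0$ because $G>0$ on $(-\infty,0)$. By (2.6) with $\omega=1+|x|$, the reward from $x$ is at most $2(C-x)E\tau$, so $b\le C$. Theorem 3.1 now shows that the two reflecting boundaries differ by $\rho_\delta+o(\rho_\delta)$, uniformly over grid times bounded away from $T$.

## Appendix A

*Proof of Lemma 2.1.* For fixed $\tau$, the expectation in (2.5) is nonincreasing in $x$. It and its first derivative are $O(\omega)$, and its second derivative is at least $-C\omega$, uniformly in $\tau$. These properties pass to the supremum. Rounding $\tau$ up to the grid changes the running reward by $O(\delta\omega)$ and cannot reduce the terminal bonus. This proves (a).

For (b), we first show that

$$P_v|P_sg_*-g_*|\le Cs\omega\qquad(T-T'\le v\le T).\tag{A.1}$$

For a $C^1$ function $f$ with locally Lipschitz derivative and $f,f',f''=O(\omega)$, Taylor's formula gives $|P_sf-f|\le Cs\omega$. By (B), it therefore suffices to treat $k(x)=|x|\chi(x)$, where $\chi$ is smooth, compactly supported and equal to 1 near 0.

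The function $k$ is bounded and Lipschitz, and $k-|\cdot|$ has bounded first and second derivatives. Thus

$$|P_sk(x)-k(x)|\le\{E|x+X^\circ_s|-|x|\}+Cs.$$

By (2.1) and Jensen's inequality,

$$E|x+X^\circ_{v+s}|-E|x+X^\circ_v|\le(s/v)E|X^\circ_v|.$$

Averaging over $X_v-X^\circ_v$ proves (A.1).

Now let $t'=t+s$ and $v=T-t'$. A rule for horizon $v+s$ can be truncated at $v$. A rule for horizon $v$ can be prolonged to $v+s$ whenever it reaches $v$. In either direction, the running reward changes by $O(s\omega)$. Since $g_*\ge0$, the loss of terminal bonus is at most $P_v|P_sg_*-g_*|$. Hence (b) follows. ∎

*Proof of Lemma 3.2.* **Step 1: normalization.** Separating the large jumps gives $E|\xi-X^\circ_{\delta U}|=O(\delta)$ and $E\xi^2=O(\delta)$. Put $\theta=\xi/a$. Let $\nu_\delta$ be its law, and let $\nu$ be the law of $Z_U$. Then

$$\nu_\delta\Rightarrow\nu,\qquad E\theta^+\to EZ_U^++\ell,$$

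and $E|\theta|\le2$ for small $\delta$.

By (1.2), there is $c_0\in(0,1)$ such that $P(\theta\le0\mid U=s)\ge c_0$ for all $s\in(0,1)$ and all small $\delta$. With $L_0=4/c_0$, Markov's inequality gives

$$P(-L_0\le\theta\le0)\ge c_0/2,\qquad P(\theta\le-L_0)\le\tfrac12.\tag{A.2}$$

Passing to the limit in (1.2) also shows that $P(Z_s\le0)$ is bounded away from 0 over all $s>0$. Hence $EZ_1\le0$, by the law of large numbers. The continuous function $\phi(s)=EZ_s^+/s$ therefore decreases to 0. In particular,

$$\kappa E\overline S=\kappa\sum_{k\ge1}e^{-\kappa k}\phi(k)\to0\qquad(\kappa\downarrow0).\tag{A.3}$$

For $\kappa\le1$, formula (3.2) gives

$$\sum_{k\ge1}e^{-k}\int_{k-1}^k\{\phi(s)-\phi(k)\}\,ds\le\beta_\kappa(Z)\le\int_0^1\phi(s)\,ds<\infty.\tag{A.4}$$

The left side is positive unless $\phi\equiv0$. In that case $\ell\ge\frac14$, because $E(X^\circ_{\delta s})^+\ge sa/2$ for $s\le1$.

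For a function $e$ on $\mathbb R$, define

$$e^*(z)=\mathbf 1_{\{z\ge0\}}\sup\{|e(y)|:y\ge0,\ |y-z|\le L_0\},\qquad\|e\|=\sup_{\mathbb R}|e|+\int_0^\infty e^*.$$

We use three elementary facts, whose constants depend only on $c_0$.

- If $e$ is integrable and has total variation $\mathrm{TV}(e)$, then $\|e\|\le C\{\int|e|+\mathrm{TV}(e)\}$.
- If $e$ vanishes on $(-\infty,0)$, convolution with a probability measure multiplies $\|e\|$ by at most $C$.
- By (A.2),

$$(2/c_0)(\nu_\delta*e^*)(z)\ge|e(z)|\qquad(z\ge0).\tag{A.5}$$

Steps 2–4 are carried out in units of $a$. Fix $\varepsilon\in(0,\frac12)$. We choose $\kappa,\eta,L,R$ in that order, and then take $\delta$ small.

**Step 2: an approximate solution for the limit law.** Let $\Gamma$ and $F$ be given by Lemma 3.1 for $Z$. Let $\varphi$ be a smooth probability density supported in $[0,\eta]$, where $\eta\le\varepsilon$. Put

$$q_1=\Gamma*\varphi=1-p_1+p_2,\qquad p_1=P(\overline S>\cdot)*\varphi,\qquad p_2=\pi_1*\varphi.$$

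Then $q_1$ is smooth and nonnegative, it vanishes on $(-\infty,0]$, and $\|q_1-1\|<\infty$. Also

$$\Big|\int_0^\infty(q_1-1)-\beta_\kappa(Z)\Big|\le\eta.$$

Since $\nu^\kappa*q_1=F*\varphi\le1$, we have $\nu^\kappa*p_2\le\nu^\kappa*p_1$. The density of $\nu$ with respect to $\nu^\kappa$ lies in $[e^{-\kappa},e^\kappa]$. Thus, for $\kappa\le1$,

$$|\nu*q_1-F*\varphi|\le2\kappa\,\nu^\kappa*(p_1+p_2)\le4\kappa\,\nu^\kappa*p_1.$$

The function $\nu^\kappa*p_1$ is nonincreasing and bounded by 1, and its integral over $[0,\infty)$ is at most $E\overline S+2$. By (A.3), every sufficiently small $\kappa$ therefore gives

$$\|\nu*q_1-F*\varphi\|\le\varepsilon/3,\tag{A.6}$$

whatever the value of $\eta$. Fix such a $\kappa$.

On $[0,\infty)$, the deficiency $1-F*\varphi$ is supported in $[0,\eta]$. It is bounded by

$$d_\eta=\min\{1,\ P(\underline Z>-\eta)/P(\underline S=0)\}.$$

We claim that $\eta$ and a compactly supported step function $p_0\ge0$ on $[0,\infty)$ can be chosen so that, for small $\delta$,

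$$\int p_0\le\varepsilon,\qquad\nu_\delta*p_0\ge1-F*\varphi\quad\text{on }[0,\infty).\tag{A.7}$$

Suppose first that $\int_0^1P(Z_s<0)\,ds/s=\infty$. By Rogozin's criterion [2, Chapter VI], $Z$ enters $(-\infty,0)$ immediately, so $d_\eta\to0$ as $\eta\to0$. By (A.2), the choice $p_0=(2d_\eta/c_0)\mathbf 1_{[0,L_0+1]}$ works for small $\eta$.

Otherwise, $P(Z_s<0)\le c_0/2$ on a set $\Sigma\subset(0,1)$ of positive measure. Fatou's lemma then gives

$$\liminf_{\delta\to0}P(-\eta\le\theta\le0)\ge c_0|\Sigma|/2\quad\text{for every }\eta>0.$$

Now $p_0=4(c_0|\Sigma|)^{-1}\mathbf 1_{[0,2\eta]}$ works for small $\eta$. This proves (A.7).

Finally, put $q_2=1+(q_1-1)\chi$. Here $\chi$ is smooth with values in $[0,1]$, equals 1 on $(-\infty,L-1]$ and vanishes on $[L,\infty)$. Choose $L$ so large that both $\|q_2-q_1\|$ and $\|\nu*(q_2-q_1)\|$ are at most $\varepsilon/3$.

**Step 3: restoring the large jumps.** Let $N(z)=P(\theta>z)$, so that $N(z)\le2/z$ for $z>0$. For $R>L$, set

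$$p_3=N\mathbf 1_{[R,\infty)},\qquad q_3=q_2+p_3.$$

Then

$$\begin{aligned}\nu_\delta*q_3-\nu*q_2={}&(\nu_\delta*q_2-\nu*q_2)\mathbf 1_{(-\infty,R)}+(\nu_\delta*q_2-1+N)\mathbf 1_{[R,\infty)}\\&+(1-\nu*q_2)\mathbf 1_{[R,\infty)}+(\nu_\delta*p_3-p_3).\end{aligned}$$

We bound the norms of these four terms in order.

1. The first tends to 0 as $\delta\to0$ for fixed $R$, because $q_2$ is bounded and Lipschitz.
2. Since $\nu_\delta*q_2(z)=1-\int N(z-y)\,dq_2(y)$, the second term is bounded in absolute value by $\mathrm{TV}(q_2)\{N(z-L)-N(z)\}$. Its norm is $O(1/(R-L))$, uniformly in $\delta$.
3. The norm of the third tends to 0 as $R\to\infty$, because $\|1-\nu*q_2\|<\infty$.
4. We have $\mathrm{TV}(p_3)\le4/R$. The fourth term has $L^1$ norm at most $E|\theta|\,\mathrm{TV}(p_3)$ and total variation at most $2\,\mathrm{TV}(p_3)$. Its norm is therefore $O(1/R)$.

Also $\int p_3=E\theta^+-E(\theta^+\wedge R)\to\ell+E(Z_U-R)^+$. For $R$ large and then $\delta$ small, we conclude that

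$$\nu_\delta*q_3=F*\varphi+e,\qquad\|e\|\le\varepsilon,\qquad\Big|\int_0^\infty(q_3-1)-\beta_\kappa(Z)-\ell\Big|\le3\varepsilon.\tag{A.8}$$

**Step 4: exact inequalities.** Define

$$\begin{aligned}\tilde q^-&=q_3+p_0+(2/c_0)e^*+\varepsilon\mathbf 1_{[0,1]},\\ \tilde q^+&=(1-2\varepsilon)q_3+2\varepsilon\mathbf 1_{[L_0,\infty)}-(2/c_0)e^*.\end{aligned}$$

By (A.5), (A.7) and (A.8), we have $\nu_\delta*\tilde q^-\ge1\ge\nu_\delta*\tilde q^+$ on $[0,\infty)$. On $(-\infty,0)$, (A.2) gives

$$\nu_\delta*\tilde q^+\le(1-2\varepsilon)(1+\varepsilon)+\varepsilon\le1.$$

Moreover, $\tilde q^+\ge-2\varepsilon/c_0$, while $\tilde q^-$ is nonnegative and is at least $\varepsilon$ on $[0,1]$.

Let $q^\pm(z)$ be the right-continuous version of $\tilde q^\pm(z/a)$. The convolution inequalities hold almost everywhere on their stated ranges, and hence everywhere on them by right-continuity.

We next check admissibility. Since $|\theta|\le2/a$, the functions $\tilde q^\pm$ equal 1 beyond $5/a$ when $\delta$ is small. They vanish on $(-\infty,0)$. The bounds

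$$\int_{[0,\infty)}(1+z)\,|df(z)|\le C,\qquad\int_{[0,\infty)}z^2\,|df(z)|\le C(1+E\theta^2)\tag{A.9}$$

hold for $f=q_3$, by its definition. They therefore hold for $\nu_\delta*q_3$ and for $e$.

They also hold for $e^*$, by the coarea formula. Indeed, each positive superlevel set of $e^*$ is the $L_0$-neighbourhood, within $[0,\infty)$, of the corresponding superlevel set of $|e|\mathbf 1_{[0,\infty)}$. Its nonzero endpoints are obtained by moving some of the original endpoints by $L_0$. Thus $\tilde q^\pm$ satisfy (A.9). Rescaling gives (3.4), since $a^2+E\xi^2=O(\delta)$.

By (A.4) and (A.8), the corresponding measures satisfy

$$|\beta(Q^\pm)/a-\beta_\kappa(Z)-\ell|\le C_2\varepsilon,\tag{A.10}$$

where $C_2$ does not depend on $\varepsilon$ or $\kappa$.

**Step 5: identification with $\rho_\delta$.** Apply Lemma 3.1 to the process $(-X^\circ_{\delta s})_{s\ge0}$, with killing rate $\delta$. For the resulting measure $\Gamma$, put $m(z)=\Gamma(-\infty,z)$.

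The function $m$ is nondecreasing and left-continuous, vanishes for $z\le0$, and satisfies $m(z)\le z^++C$. By that lemma,

$$y\mapsto Em(y+X^\circ_{\delta W})=\int_{-\infty}^yF$$

is 1-Lipschitz and equals $y+\rho_\delta$ for $y\ge0$.

The density of $W$ is now $1+O(\delta)$. If there is no large jump before $\delta$ and $|X^\circ_{\delta U}|\le\frac12$, then $|\xi-X^\circ_{\delta U}|\le C\delta$. The complementary event contributes $O(\delta)$ to the expectations of both $m(y+\xi)$ and $m(y+X^\circ_{\delta U}\pm C\delta)$. Monotonicity of $m$ therefore gives

$$Em(y+\xi)=y+\rho_\delta+O(\delta)$$

uniformly for bounded $y\ge0$.

Integrate this against $Q^\pm$. By (3.5) and the inequalities of Step 4,

$$\beta(Q^+)-O(\delta)\le\rho_\delta\le\beta(Q^-)+O(\delta).$$

Together with (A.10), this yields

$$\limsup_{\delta\to0}|\rho_\delta/a-\beta_\kappa(Z)-\ell|\le C_2\varepsilon$$

for every sufficiently small $\kappa$. Since $\varepsilon$ is arbitrary, both limits in (3.7) exist and the formula holds. Their common value is positive and finite by (A.4) and the observation following it. Running the construction with a sufficiently small multiple of $\varepsilon$ gives the remaining assertions. ∎
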